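# Worst-Case Convergence Behavior of the Projection Method That Averages Over All Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the amalgamated projection method that averages the $m!$ orders of projecting onto $m$ convex sets, and the limits of all methods of its kind. For the rate estimates, we assume that the sum of the squared distances to the sets is at least $\gamma$ times the squared distance to their intersection. We prove that one step multiplies the latter by at most $e^{-\gamma/4}$ if the sets are affine, and by at most $(1+\gamma/4)^{-1}$ in general. Neither bound involves $m$. We then show that the exponential bound cannot be extended to convex sets. For every positive integer $\gamma$, every $m\ge 20\gamma^2\ln(2\gamma)$, and every amalgamated method that repeats no index within a string, we construct cones, in a space of large dimension, for which $k$ steps leave at least $(c/\gamma)^k$ of the initial distance. Here $c>0$ is an absolute constant. Finally, without regularity assumptions, we show that the best attraction constant of the all-permutation operator is of order $1/\log m$.

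**Index Terms**

Projection method, convex feasibility, string averaging, random permutation, lower bound, matrix arithmetic-geometric mean inequality.

## I. INTRODUCTION

Let $C_1,\dots,C_m$ be closed convex subsets of $\mathbb R^n$ with a nonempty intersection $C$, and let $P_i$ be the projection onto $C_i$. Butnariu, Davidi, Herman and Kazantsev [3] proved that the amalgamated projection methods, which are string-averaging methods in the sense of [4], converge to a point of $C$ even under summable perturbations. One of their illustrations averages all permutations of three projections, and it gets closer to the solution in one step than the cyclic method does. We ask how fast this method is guaranteed to be, and how much could be gained by choosing another member of the class.

We use the terminology of [3]. An *index vector* $\omega=(\omega_1,\dots,\omega_p)$ with coordinates in $\{1,\dots,m\}$ determines the string $P[\omega]=P_{\omega_p}\circ\cdots\circ P_{\omega_1}$. An *amalgamator* $(\Omega,w)$ is a finite set of index vectors in which every index occurs, together with positive weights of sum one. We associate with it

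$$\mathbf Px=\sum_{\omega\in\Omega}w(\omega)P[\omega]x,\qquad M(x)=\sum_{\omega\in\Omega}w(\omega)\,d(P[\omega]x,C)^2. \tag{I.1}$$

The method iterates $\mathbf P$. The number $M(x)$ is the mean squared error of a single string drawn according to $w$. By convexity,

$$d(\mathbf Px,C)^2\le M(x). \tag{I.2}$$

The *all-permutation amalgamator* gives weight $1/m!$ to each permutation of $\{1,\dots,m\}$. We call an amalgamator *repetition-free* if none of its index vectors has two equal coordinates. The cyclic and Cimmino methods, and both amalgamators of [3, Section III], are repetition-free.

The residual used in [3] is defined by $\operatorname{Res}(x)^2=\sum_i d(x,C_i)^2$. For $\gamma>0$, we call the problem *$\gamma$-regular* if

$$\operatorname{Res}(x)^2\ge\gamma\, d(x,C)^2,\quad\forall x\in\mathbb R^n. \tag{I.3}$$

A natural benchmark is the uniform amalgamator on all $m^m$ index vectors of length $m$. The analysis of independent random projections [8], [12] shows that, on $\gamma$-regular problems, it satisfies

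$$M(x)\le(1-\gamma/m)^m d(x,C)^2\le e^{-\gamma}d(x,C)^2. \tag{I.4}$$

The same bound holds for the squared error after $m$ Cimmino steps with equal weights. Our first result says how much of (I.4) is retained by permutations.

**Theorem 1.** *Consider the all-permutation amalgamator on a $\gamma$-regular problem, and let $x\in\mathbb R^n$.*

*(a) We have $M(x)\le(1+\gamma/4)^{-1}d(x,C)^2$.*

*(b) If the sets $C_i$ are affine, then $M(x)\le e^{-\gamma/4}d(x,C)^2$.*

The second result shows that the difference between (a) and (b) is real.

**Theorem 2.** *(a) Let $c=10^{-7}$, let $\gamma$ be a positive integer, and let $m\ge20\gamma^2\ln(2\gamma)$. For every repetition-free amalgamator on $m$ indices, there exist $n$, a $\gamma$-regular problem of $m$ closed convex cones in $\mathbb R^n$ with $C=\{0\}$, and a unit vector $x$ such that*

$$M(x)\ge c/\gamma\qquad\text{and}\qquad\|\mathbf P^kx\|\ge(c/\gamma)^k,\quad\forall k\in\mathbb N. \tag{I.5}$$

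*(b) Let $m\ge2$ and $0<\gamma\le m/6$. For every amalgamator whose index vectors have length at most $m$, there exist a $\gamma$-regular problem of $m$ lines in $\mathbb R^2$ with $C=\{0\}$, and a unit vector $x$, such that $\|\mathbf P^kx\|\ge e^{-6\gamma k}$ for all $k\in\mathbb N$.*

The sets in these examples need not be distinct. In the range of Theorem 2(a), the best worst-case value of $M(x)/d(x,C)^2$ over repetition-free amalgamators is therefore of order $1/\gamma$, and the all-permutation amalgamator attains this order. For affine sets, in the range of Theorem 2(b), no amalgamator with strings of length at most $m$ improves on it by more than a constant in the exponent.

The convergence proof in [3] rests on the inequality

$$\|z-\mathbf Px\|^2+\alpha\|\mathbf Px-x\|^2\le\|z-x\|^2,\quad\forall z\in C,\ x\in\mathbb R^n. \tag{I.6}$$

For permutations, it is obtained there from [2] with $\alpha=2^{-m}$. The Cauchy–Schwarz inequality gives $\alpha=1/m$. We determine the correct order.

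**Theorem 3.** *(a) For every consistent problem, the all-permutation operator satisfies (I.6) with $\alpha=1/(3\log_2(m+1))$.*

*(b) If an amalgamator consists of permutations and satisfies (I.6) for all consistent problems of half-planes in $\mathbb R^2$, then $\alpha\le2/H_m$, where $H_m=\sum_{j=1}^m1/j$.*

Linear rates for general string-averaging methods, with constants that depend on the weights and the string lengths, are given in [1]. The results closest to Theorem 1 concern linear problems. Sun, Luo and Ye [13] bound the all-permutation operator above by the Cimmino operator and obtain the contraction factor $\max\{1-\gamma/m,1/3\}$. For hyperplanes, Oswald and Zhou [9] bound $M(x)/d(x,C)^2$ by $1-\gamma/(1+\Lambda)^2$, where $\Lambda\in[1,m]$ is the largest eigenvalue of the Gram matrix of the unit normals. Theorem 1 removes the dependence on $m$ and on $\Lambda$.

Comparisons of this type were conjectured, as matrix arithmetic-geometric mean inequalities, in [10] and [13]. The conjecture of Recht and Ré [10] for positive semidefinite matrices is false [5], [7]. Claim 2 below gives a valid substitute for positive semidefinite contractions. Theorem 2(a) shows that its analogue for convex sets fails, whatever constant is put in the exponent.

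In proving Theorem 1 we compare a string with the same string after one index has been deleted. This is the stability argument of learning theory, used for sampling without replacement in [6] and [11], and part (a) is a direct application of it. Part (b) also needs an interpolation between projections and random reflections.

Sections II–IV contain the proofs. Section V applies the upper bounds to the perturbed iterations used in tomography.

## II. PROOF OF THEOREM 1

Projections are nonexpansive and satisfy

$$\|z-P_iy\|^2+d(y,C_i)^2\le\|z-y\|^2,\quad\forall z\in C_i. \tag{II.1}$$

Taking for $z$ the point of $C$ nearest to $y$, we get

$$d(P_iy,C)^2\le d(y,C)^2-d(y,C_i)^2. \tag{II.2}$$

Let $\tau_1,\dots,\tau_m$ be independent and uniform on $[0,1]$. Listing the indices by increasing $\tau_i$ produces a uniform random permutation.

*Claim 1: Part (a) of Theorem 1 holds.*

Let $y(t)$ be obtained from $x$ by applying, in this order, those $P_i$ for which $\tau_i\le t$. Define $y^i(t)$ in the same way, but with $P_i$ omitted. The process $y^i$ is independent of $\tau_i$. The step made by $P_i$ has length $\delta_i=d(y^i(\tau_i),C_i)$. Put

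$$U(t)=\sum_i\mathbb E\,d(y^i(t),C_i)^2,\qquad D=\sum_i\mathbb E\,\delta_i^2=\int_0^1U(t)\,dt.$$

By (II.2), the function $t\mapsto d(y(t),C)$ is nonincreasing, and $D\le d(x,C)^2-M(x)$.

The points $y(t)$ and $y^i(t)$ coincide before time $\tau_i$. They are at distance $\delta_i$ at that time, and undergo the same nonexpansive maps afterwards. Hence

$$d(y(t),C_i)\le d(y^i(t),C_i)+\delta_i.$$

Together with (I.3), this gives

$$\gamma M(x)\le\gamma\,\mathbb E\,d(y(t),C)^2\le\mathbb E\operatorname{Res}(y(t))^2\le2U(t)+2D.$$

Integrating over $t\in[0,1]$, we obtain $\gamma M(x)\le4D\le4\left(d(x,C)^2-M(x)\right)$. This proves Claim 1.

*Claim 2: Let $Q_1,\dots,Q_m$ be symmetric operators on a Euclidean space, with $0\preceq Q_i\preceq I$ and $\sum_iQ_i\succeq\gamma I$. Put $A_i=I-Q_i$. For a uniform random permutation $\sigma$ and every $x$,*

$$\mathbb E\|A_{\sigma_m}\cdots A_{\sigma_1}x\|^2\le e^{-\gamma/4}\|x\|^2. \tag{II.3}$$

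Write $|v|_i^2=\langle v,Q_iv\rangle$, so that $\|Q_iv\|\le|v|_i\le\|v\|$. Let $\varepsilon_1,\dots,\varepsilon_m$ be uniform random signs, independent of each other and of the times. For $\theta\in[0,1]$, define

$$R_i=A_i+\sqrt\theta\,\varepsilon_iQ_i.$$

Let $y=y(t,\theta)$ be obtained from $x$ by applying those $R_i$ for which $\tau_i\le t$, in the order of their times. Let $y^i$ be the same product with $R_i$ omitted. If $\tau_i\le t$, let $b^i$ be the same product with $R_i$ replaced by $Q_i$; otherwise let $b^i=0$. Then $y^i$ is independent of $(\tau_i,\varepsilon_i)$, the vector $b^i$ does not depend on $\varepsilon_i$, and

$$y=y^i-b^i+\sqrt\theta\,\varepsilon_ib^i. \tag{II.4}$$

Put $G(t,\theta)=\mathbb E\|y\|^2$ and $U(t,\theta)=\sum_i\mathbb E|y^i|_i^2$.

We first differentiate in $\theta$. A given ordered list of $k$ distinct indices is the list used up to time $t$ with probability $t^k(1-t)^{m-k}/k!$. For such a list, the average of $\|y\|^2$ over the signs is $\sum_J\theta^{|J|}\|y_J\|^2$. Here $J$ runs over the subsets of the list, and $y_J$ is the product with factor $Q_i$ for $i\in J$ and factor $A_i$ otherwise. The corresponding average of $\|b^i\|^2$ is $\sum_{J\ni i}\theta^{|J|-1}\|y_J\|^2$. Thus $G$ is a polynomial, and

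$$\partial_\theta G=\sum_i\mathbb E\|b^i\|^2\ge0. \tag{II.5}$$

Next we differentiate in $t$. Summing the jumps of $\|y\|^2$ and conditioning on their times gives

$$G(t,\theta)=\|x\|^2+\int_0^t\sum_i\mathbb E\left[\|R_iy^i(r,\theta)\|^2-\|y^i(r,\theta)\|^2\right]dr,$$

where the integrand is a polynomial in $r$. For a fixed vector $v$,

$$\mathbb E\|R_iv\|^2=\|v\|^2-2|v|_i^2+(1+\theta)\|Q_iv\|^2\le\|v\|^2-(1-\theta)|v|_i^2.$$

Consequently,

$$\partial_tG\le-(1-\theta)U. \tag{II.6}$$

Finally, let $t>0$. Averaging over $\varepsilon_i$ in (II.4) yields

$$\mathbb E|y|_i^2\le\mathbb E\left[|y^i|_i^2+2|y^i|_i\|b^i\|+(1+\theta)\|b^i\|^2\right].$$

Since $b^i=0$ unless $\tau_i\le t$, the middle term is at most

$$t^{-1}\mathbf 1_{\{\tau_i\le t\}}|y^i|_i^2+t\|b^i\|^2.$$

By independence, the first of these two terms has expectation $\mathbb E|y^i|_i^2$. Summing over $i$ and using $\sum_iQ_i\succeq\gamma I$, we find

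$$\gamma G\le2U+(1+\theta+t)\,\partial_\theta G. \tag{II.7}$$

Now set $\theta=1-t$ and $g(t)=G(t,1-t)$. By (II.5)–(II.7),

$$g'(t)\le-tU-\partial_\theta G\le-t\,(U+\partial_\theta G)\le-\frac{\gamma t}{2}\,g(t).$$

Hence $g(1)\le e^{-\gamma/4}g(0)$, which is (II.3). This proves Claim 2.

To obtain part (b), translate so that $0\in C$. Each $P_i$ then fixes $C$ pointwise and maps $C^\perp$ into itself. Apply Claim 2 on $C^\perp$, with $Q_i=I-P_i$, to the component of $x$ in $C^\perp$. The hypothesis $\sum_iQ_i\succeq\gamma I$ is (I.3). □

We record the matrix form of Claim 2. For symmetric matrices $0\preceq A_i\preceq I$ with arithmetic mean $\bar A$, the choice $\gamma=m(1-\|\bar A\|)$ gives

$$\Big\|\frac1{m!}\sum_\sigma A_{\sigma_m}\cdots A_{\sigma_1}\Big\|\le\exp\Big(-\frac m8\,(1-\|\bar A\|)\Big). \tag{II.8}$$

If $\|\bar A\|\ge1/2$, the right-hand side is at most $\|\bar A\|^{m/12}$. The bound conjectured in [10] was $\|\bar A\|^m$.

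## III. PROOF OF THEOREM 2

The construction for part (a) exploits the fact that a repetition-free string cannot return to a set it has used. The iterate records the names of $\gamma$ sets that have already acted. A single nonlinear projection then creates a coordinate that only those $\gamma$ sets can erase. This coordinate contributes fully to the residual, yet it survives to the end of the string.

Put $q=\lceil10\gamma\ln(2\gamma)\rceil$ and $\Sigma=\{1,\dots,q\}^\gamma$. A point of our space is

$$y=(a,u,b,h,\xi)\in\mathbb R\times\mathbb R^\gamma\times\mathbb R^{\gamma\times q}\times\mathbb R^\Sigma\times\mathbb R.$$

We write $a(y)$ for its first coordinate. For $1\le j\le\gamma$ and $1\le i\le q$, define the *recording set*

$$L_{j,i}=\{y:\ u_j=b_{j,i},\ \ h_s=0\text{ for all }s\in\Sigma\text{ with }s_j=i\}. \tag{III.1}$$

The *control sets* are $\gamma$ copies of each of the five cones

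$$\begin{aligned}
K_0&=\{y:\ a=0\},\\
K_1&=\{y:\ u=0,\ b=0,\ \xi=0\},\\
K_2&=\{y:\ a\ge0,\ u_j=a/\sqrt\gamma\text{ for all }j\},\\
K_3&=\Big\{y:\ \sum_{j=1}^\gamma b_{j,s_j}-h_s\le\sqrt{3\gamma-1}\;\xi\text{ for all }s\in\Sigma\Big\},\\
K_4&=\{y:\ \|h\|\le\sqrt\gamma\,a\}.
\end{aligned} \tag{III.2}$$

So far there are $\gamma q+5\gamma\le20\gamma^2\ln(2\gamma)$ sets. We add copies of the whole space to obtain a list $D_1,\dots,D_m$.

*Claim 3: The problem is $\gamma$-regular, and its only solution is $0$.*

The copies of $K_0$ and $K_1$ contribute $\gamma(a^2+\|u\|^2+\|b\|^2+\xi^2)$ to $\operatorname{Res}(y)^2$. Each $h_s$ is required to vanish by exactly $\gamma$ recording sets, so these sets contribute at least $\gamma\|h\|^2$. Thus $\operatorname{Res}(y)^2\ge\gamma\|y\|^2$. All the sets contain $0$, and Claim 3 follows.

Let $\mathcal K=\{y:\ a\ge0,\ h_s\ge0\text{ for all }s\}$. On this convex cone the projections act as follows.

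- Projection onto $L_{j,i}$ replaces $u_j$ and $b_{j,i}$ by their mean, and sets $h_s=0$ whenever $s_j=i$. It changes nothing else.
- Projection onto $K_0$ or $K_1$ sets the indicated coordinates to zero.
- Projection onto $K_2$ changes only $(a,u)$, and leaves $a\ge0$. If $u=0$, it replaces $a$ by $a/2$ and each $u_j$ by $a/(2\sqrt\gamma)$.
- Projection onto the polyhedron $K_3$ subtracts a nonnegative combination of the outer normals of its inequalities. It therefore preserves $a$ and decreases no $h_s$.
- Projection onto $K_4$ changes only $(a,h)$. If $y\notin K_4$, it replaces them by $\lambda\,(1,\sqrt\gamma\,h/\|h\|)$, where $\lambda=(a+\sqrt\gamma\|h\|)/(1+\gamma)$. Thus it always multiplies $h$ by a factor of at least $\gamma/(\gamma+1)$.

In particular, all the projections map $\mathcal K$ into itself.

Call a sequence of members of the list *good* if, for every $y\in\mathcal K$, the result $y'$ of projecting successively onto them satisfies

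$$a(y')\ge\frac{a(y)}{48\gamma},\qquad\|y'\|\ge\frac{a(y)}{48\sqrt\gamma}. \tag{III.3}$$

*Claim 4: For each $1\le p\le m$, the first $p$ terms of a uniform random ordering of the list are good with probability at least $1/2500$.*

Let $\ell$ be the number of control sets among the first $p$ terms. Consider two events concerning the full ordering.

(E1) For every $j$, at least one of $L_{j,1},\dots,L_{j,q}$ occurs between the second and the third control sets.

(E2) The first three control sets are copies of $K_1,K_2,K_3$, in that order. Moreover, if $\ell\ge4$, the $\ell$th control set is a copy of $K_4$.

Generate the ordering by independent uniform times. The gap between the second and the third control times is at least $1/(10\gamma)$ with probability

$$\left(1-\frac1{10\gamma}\right)^{5\gamma}\ge\frac12.$$

Given control times with such a gap, (E1) fails with probability at most $\gamma e^{-q/(10\gamma)}\le1/2$. So (E1) has probability at least $1/4$.

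Now condition on the unordered set of control times and on the times of all the other sets. This determines $\ell$ and whether (E1) holds. The control sets are still assigned uniformly to the control times. Event (E2) prescribes distinct types at three or four places, so its conditional probability is at least $5^{-4}$. Hence both events hold with probability at least $1/2500$.

We show that together they imply (III.3). Start from $y\in\mathcal K$, and put $r=a(y)/(2\sqrt\gamma)$. The coordinate $a$ does not change before the second control set. The first control set makes $u$, $b$ and $\xi$ zero, and they remain zero until the second. The second control set halves $a$ and makes every $u_j$ equal to $r$. The third preserves $a$. If $\ell\le3$, it follows that $a(y')\ge a(y)/2$, and (III.3) holds.

Suppose that $\ell\ge4$. For each $j$, let $L_{j,s_j}$ be the first of the sets $L_{j,1},\dots,L_{j,q}$ to occur after the second control set. This defines $s\in\Sigma$. That projection makes $b_{j,s_j}=r/2$ and $h_s=0$. Later recording sets with the same $j$ write the values $r/4,r/8,\dots$ into other entries of $b$. By (E1), just before the third control set we have

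$$b_{j,s_j}=r/2,\qquad 0\le b_{j,i}\le r/4\ \ (i\ne s_j),\qquad h_s=0,\qquad\xi=0. \tag{III.4}$$

Consider the inequality of $K_3$ indexed by $s$. It is violated by $\gamma r/2$, and its normal has squared length $\gamma+1+(3\gamma-1)=4\gamma$. Projection onto this one half-space subtracts $r/8$ times the normal, and gives

$$b_{j,s_j}=\frac{3r}8,\qquad h_s=\frac r8,\qquad\sqrt{3\gamma-1}\;\xi=\frac{(3\gamma-1)r}8. \tag{III.5}$$

For every $s'\ne s$, the resulting point satisfies

$$\sum_jb_{j,s'_j}-h_{s'}\le(\gamma-1)\frac{3r}8+\frac r4=\frac{(3\gamma-1)r}8.$$

It thus belongs to $K_3$, and so it is the projection onto $K_3$.

The only recording sets that affect $h_s$ are $L_{1,s_1},\dots,L_{\gamma,s_\gamma}$, and all of them have been used. From now on, only the $\gamma$ copies of $K_4$ can decrease $h_s$. Therefore, until the end of the string,

$$h_s\ge\frac r8\Big(\frac\gamma{\gamma+1}\Big)^\gamma\ge\frac r{24}=\frac{a(y)}{48\sqrt\gamma}.$$

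This gives the second inequality of (III.3). The last control set in the string is a copy of $K_4$. Immediately after it we have $a\ge h_s/\sqrt\gamma$, and the remaining projections preserve $a$. This gives the first inequality and proves Claim 4.

We can now prove part (a). Put $C_i=D_{\pi(i)}$, where $\pi$ is a uniform random permutation. Let $\omega\in\Omega$ have length $p$. Its coordinates are distinct, so $(C_{\omega_1},\dots,C_{\omega_p})$ is distributed as in Claim 4. Consequently, there is a $\pi$ for which the good strings have total weight at least $1/2500$. Fix this $\pi$.

Every string preserves $\mathcal K$. Hence $\mathbf P\mathcal K\subseteq\mathcal K$, and the strings that are not good make nonnegative contributions to $a(\mathbf Py)$. It follows that

$$a(\mathbf Py)\ge\frac{a(y)}{2500\cdot48\,\gamma},\quad\forall y\in\mathcal K.$$

For $x=(1,0,0,0,0)$, iteration gives $\|\mathbf P^kx\|\ge(c/\gamma)^k$. The second inequality of (III.3) gives $M(x)\ge(2500\cdot48^2\gamma)^{-1}\ge c/\gamma$. This proves part (a).

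For part (b), let $m'=2\lfloor m/2\rfloor\ge2m/3$, and choose $\beta\in(0,\pi/6]$ with $\sin^2\beta=\gamma/m'$. Take $m'/2$ copies of each of the two lines through $0$ at angles $\pm\beta$ to the first axis. If $m$ is odd, add one more copy of either line. Then

$$\operatorname{Res}(y)^2\ge m'(y_1^2\sin^2\beta+y_2^2\cos^2\beta)\ge\gamma\|y\|^2.$$

Apply a string of length $p\ge1$ to $x=(1,0)$. The first projection multiplies the norm by $\cos\beta$, and each later one multiplies it by $1$ or $\cos2\beta$. The point stays in the right half-plane. Its final first coordinate is therefore at least $\cos^2\beta\,(\cos2\beta)^{p-1}\ge(\cos2\beta)^p$. By linearity, $\mathbf P^k$ is a convex combination of strings of length at most $km$. Since $\cos2\beta\ge1-3\gamma/m\ge e^{-6\gamma/m}$, part (b) follows. □

The condition on $m$ in part (a) is necessary up to logarithmic factors. Indeed, after $t<\gamma$ terms of a permutation, the squared distances from the current point $y$ to the unused sets have sum at least $(\gamma-t)d(y,C)^2$. By (II.2), the next projection multiplies the expected squared error by at most $1-(\gamma-t)/m$. The all-permutation amalgamator therefore satisfies $M(x)\le e^{-\gamma^2/(2m)}d(x,C)^2$ on every $\gamma$-regular problem.

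## IV. PROOF OF THEOREM 3

For part (a), we first note that, for all $v,y\in\mathbb R^n$,

$$\|P_iv-y\|^2\le\|v-y\|^2+d(y,C_i)^2. \tag{IV.1}$$

To see this, put $\delta=\|v-P_iv\|$. Since $\langle v-P_iv,P_iv-P_iy\rangle\ge0$, we have

$$\|v-y\|^2\ge\|P_iv-y\|^2+\delta^2-2\delta\,d(y,C_i),$$

and (IV.1) follows.

Let $x_0=x,x_1,\dots,x_m$ be the successive points along a uniform random permutation $\sigma$, and put $u_s=\mathbb E\|x_{s+1}-x_s\|^2$. Given $\sigma_1,\dots,\sigma_s$, all later coordinates of $\sigma$ have the same distribution. Repeated use of (IV.1) with $y=x_s$ thus gives

$$\mathbb E\|x_t-x_s\|^2\le\sum_{j=s+1}^t\mathbb E\,d(x_s,C_{\sigma_j})^2=(t-s)u_s,\quad s<t. \tag{IV.2}$$

Let $L=\lfloor\log_2(m+1)\rfloor$. For $0\le k<L$, choose $s_k$ to minimize $u_s$ over $I_k=\{2^k-1,\dots,2^{k+1}-2\}$, and put $s_L=m$. Then $s_0=0$ and $s_{k+1}-s_k\le3|I_k|$. By the Cauchy–Schwarz inequality and (IV.2),

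$$\|\mathbf Px-x\|^2\le\mathbb E\|x_m-x_0\|^2\le L\sum_{k<L}3|I_k|u_{s_k}\le3L\sum_{s=0}^{m-1}u_s.$$

By (II.1) and convexity, $\sum_su_s\le\|z-x\|^2-\|z-\mathbf Px\|^2$ for $z\in C$. This proves part (a).

For part (b), put $b_i=\sum_{j=i}^m1/j$ and $b_{m+1}=0$. For small $\epsilon>0$, let $D_i$ be the half-plane through $0$ with polar angles in $[\epsilon b_i,\epsilon b_i+\pi]$. Take $x=(1,0)$ and $z=0$.

Along any ordering of these sets, the polar angle of the iterate is $\epsilon$ times the largest $b_i$ met so far. A jump $\Delta$ of this running maximum, which starts at $0$, multiplies the norm by $\cos(\epsilon\Delta)$. The final angle is always $\epsilon H_m$.

The interval $[b_{i+1},b_i]$ has length $1/i$, and it is crossed when the first of $D_1,\dots,D_i$ is applied. For $i\le j$, a uniform random ordering therefore crosses the $i$th and the $j$th intervals in the same jump with probability $i/j$. Hence

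$$\mathbb E\sum\Delta^2=\sum_{i,j=1}^m\frac1{\max(i,j)^2}=\sum_{j=1}^m\frac{2j-1}{j^2}\le2H_m.$$

As in Section III, we can label the sets so that the $w$-weighted average $V$ of $\sum\Delta^2$ is at most $2H_m$. Then

$$\|x\|^2-\|\mathbf Px\|^2=\epsilon^2V+O(\epsilon^4),\qquad\|\mathbf Px-x\|^2=\epsilon^2H_m^2+O(\epsilon^4).$$

Letting $\epsilon\to0$ in (I.6) gives $\alpha\le V/H_m^2\le2/H_m$. □

## V. CONSEQUENCES FOR PERTURBED ITERATIONS IN TOMOGRAPHY

The optimization procedure of [3] has the form $x^{k+1}=\mathbf P(x^k+\beta_kv^k)$, with $\beta_k\ge0$ and $\|v^k\|\le1$. For the all-permutation operator on a $\gamma$-regular problem, Theorem 1 and (I.2) give

$$d(x^k,C)\le\rho^kd(x^0,C)+\sum_{j<k}\rho^{k-j}\beta_j. \tag{V.1}$$

Here $\rho=(1+\gamma/4)^{-1/2}$ in general, and $\rho=e^{-\gamma/8}$ for affine sets.

Since Theorem 1 bounds $M(x)$, there is no need to compute all $m!$ strings. Suppose that the $\beta_k$ are fixed in advance, and that each step uses one uniform random permutation, drawn after $v^k$ has been chosen. By Minkowski's inequality, (V.1) then holds for $(\mathbb E\,d(x^k,C)^2)^{1/2}$. Each step costs $m$ projections.

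In tomography the sets are the hyperplanes of a consistent system $Ax=b$. If the rows of $A$ have unit length, we may take for $\gamma$ the smallest positive eigenvalue of $A^TA$. Four reshuffled sweeps of the cyclic method (ART) then multiply the mean squared distance to the solution set by at most $e^{-\gamma}$. This is the bound in (I.4) for $m$ independently chosen rows.

## VI. SUMMARY

For $\gamma$-regular affine problems, the all-permutation method has an exponential contraction bound in $\gamma$. For $\gamma\le m/6$, this bound is optimal, up to the constant in the exponent, among amalgamators with strings of length at most $m$.

For convex sets in unrestricted dimension, with $\gamma$ a positive integer and $m\ge20\gamma^2\ln(2\gamma)$, no repetition-free amalgamator does better than a power of $\gamma$. The optimal factor for the mean squared error of a string is of order $1/\gamma$. For the distance after averaging, our bounds place the optimal factor between the orders $1/\gamma$ and $1/\sqrt\gamma$, and we have not determined its exact power.

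For the all-permutation operator, the attraction constant $2^{-m}$ used in [3] can be raised to the order $1/\log m$, and no further.
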